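# The multiple Steiner TSP with order constraints: single-salesman inequalities leave an exponential gap

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Multiple Steiner TSP with Order Constraints (MSTSPOC), each of $q$ salesmen needs a cycle through a cyclically ordered set of terminals, and the union of the cycles must have minimum weight. The inequalities in the recent polyhedral study of this problem each concern one salesman. We ask how strong such inequalities can be. We show that, after all of them have been added, the integrality gap can still be $(1-\varepsilon)q$, with 0/1 weights and only $O(\log(q/\varepsilon))$ terminals per salesman. Thus the trivial upper bound $q$ is tight, and the gap can be exponential in the number $t$ of terminals per salesman. On the same instances, the polytopes of all groups of $r$ salesmen leave a gap of at least $(1-\varepsilon)q/r$. For metric weights, in contrast, the gap is $O(t^2)$. The lower bounds follow from an encoding theorem: any $M$ subsets of a set of $N$ elements can be prescribed as the salesmen's alternatives, using $O(\log(MN))$ terminals per salesman. This theorem also shows that, on graphs with $n$ nodes and $t=O(\log n)$, approximation within $2^{\log^{1-\delta}n}$ is NP-hard for every fixed $\delta>0$, even when an optimal tour of each salesman is given.

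**Keywords** Multiple Steiner TSP · Order constraints · Integrality gap · Valid inequality · Disjoint paths

**Mathematics Subject Classification** 90C10 · 90C27 · 68Q17

## 1 Introduction and related works

An instance of the MSTSPOC consists of an undirected graph $G=(V,E)$, weights $w\in\mathbb R_+^E$, and a set $K=\{1,\dots,q\}$ of salesmen. Salesman $k$ has a cyclic sequence $T_k$ of at least three distinct *terminals*. A *tour* of $k$ is an elementary cycle that meets these terminals in the prescribed order. One looks for a minimum-weight edge set containing a tour of every salesman. We consider feasible instances only.

An edge shared by several tours is paid once. For example, let $G$ be the complete graph on four nodes, with $T_1=(1,2,3,4)$ and $T_2=(1,3,2,4)$. The second salesman needs the two diagonals of the first tour, and reuses the edges $23$ and $41$ at no cost.

### 1.1 Previous works and our contributions

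The problem comes from multilayer network design (Borne et al. 2011). It has a path formulation (Borne et al. 2011; Gabrel et al. 2020) and a cut formulation (Borne et al. 2013). Mahjoub et al. (2025) study the polytope of the cut formulation and give several families of valid inequalities, among them Steiner cut, $F$-partition and comb inequalities. Taktak (2024) reports that cutting planes from this study are effective in practice.

Each of these inequalities is written for one salesman. This suggests the following question.

*If the polytope of each salesman were completely known, how good would the resulting lower bound be, and would it be good when each salesman has few terminals?*

Let $t=\max_k|T_k|$. The bound is always within a factor $q$ of the optimum. We show that this cannot be improved, even for $t=O(\log q)$. More precisely, we prove the following.

- For $0<\varepsilon\le 1/2$, the gap can be $(1-\varepsilon)q$ with $t=O(\log(q/\varepsilon))$. Hence it can be $2^{\Omega(t)}$. Knowing the polytopes of all groups of $r$ salesmen still leaves a gap of at least $(1-\varepsilon)q/r$, against an upper bound of $\lceil q/r\rceil$ (Theorem 2).
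- With $t=O(\log|V|)$, the problem contains Red-Blue Set Cover, and inherits its hardness of approximation (Theorem 3).
- For metric weights, the cut formulation already has gap $O(t^2)$ (Proposition 2).

To our knowledge, no worst-case analysis of these relaxations has been published. The main work lies in Theorem 1, which encodes arbitrary set families with logarithmically many terminals.

### 1.2 Other related works

Ordinary connectivity requirements behave very differently. If each demand asks for at most $t$ internally disjoint paths between two nodes, there is an $O(t^3\log|V|)$-approximation (Chuzhoy and Khanna 2012). The known hardness factors are polynomial in $t$ (Chakraborty et al. 2008), and the bound $2^{\log^{1-\delta}|V|}$ of Kortsarz et al. (2004) uses large requirements. For the metric Ordered TSP, which has one salesman visiting all nodes, the natural relaxation has gap below $1.7910$ (Alimi and Ruderer 2026).

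Adler and Krause (2010) showed that $k$ terminal pairs can force $2^{\Omega(k)}$ parallel subpaths in a planar graph. Proposition 3 adapts their doubling idea. In the other direction, Cavallaro et al. (2026) bound the treewidth of graphs with a vital linkage of $k$ paths by $2^{\mathrm{poly}(k)}$. These results do not concern costs.

The closest construction is that of Włodarczyk and Zehavi (2023), which builds on Karpov et al. (2019). They reduce Set Cover on a universe of size $k$ to Planar Disjoint Paths with $k^{O(1)}$ pairs. We borrow their idea of recording a binary vector by the sides from which large bundles of paths reach their terminals, and of testing it along dual paths. In their gadget, the available capacity has an additional term that depends on the vector and must be compensated. We cancel the corresponding term by convex duality. As a result, both the number of sets and the size of the universe can be exponential in the number of terminals. Their graphs are planar, whereas ours become planar after deleting logarithmically many nodes.

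We also use two standard tools: dual distances as potentials for planar routing (Hassin 1981), and matrices stored as distances in a grid (see Abboud and Dahlgaard 2016).

### 1.3 Notations

We write $n=|V|$ and $[N]=\{1,\dots,N\}$. For a statement $A$, $[A]$ is 1 if $A$ holds and 0 otherwise. Given disjoint *terminal pairs*, a *linkage* is a family of node-disjoint paths, one joining each pair. We repeatedly use the following fact.

**(F)** Two curves in a closed disc must meet if their four ends are distinct and alternate on the boundary.

### 1.4 Paper organization

Section 2 defines the relaxations and gives the upper bounds. Section 3 proves the encoding theorem. Section 4 derives the gap and the hardness result, and Section 5 concludes. Two auxiliary constructions are proved in the Appendix.

## 2 Relaxations and upper bounds

### 2.1 Associated polytopes

The cut formulation has variables $y_e$ for the installed edges and $x_e^k$ for the edges used by salesman $k$. For $R\subseteq K$, let $P_R$ be its polytope when only the salesmen of $R$ are present. Thus $P_R$ is the convex hull of the 0/1 vectors $((x^k)_{k\in R},y)$ such that, for each $k\in R$, we have $x^k\le y$, and the support of $x^k$ has maximum degree two and contains a tour of $k$. Note that increasing $y$ within $[0,1]^E$ preserves membership in $P_R$.

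For $1\le r\le q$, define
$$z_r=\min\{wy:\ ((x^k)_{k\in R},y)\in P_R\ \text{ for all } R\subseteq K,\ |R|\le r\}.$$
The optimum of the instance is $z^*=z_q$. The value $z_1$ is at least the bound given by any collection of inequalities valid for the polytopes $P_{\{k\}}$.

### 2.2 Upper bounds

**Proposition 1** *Every instance satisfies $z^*\le\lceil q/r\rceil z_r$.*

*Proof* Split $K$ into $\lceil q/r\rceil$ groups of at most $r$ salesmen. The optimum of each group is at most $z_r$. The union of these optimal solutions is feasible. □

**Proposition 2** *Suppose that $G$ is complete and $w$ satisfies the triangle inequality. Let $z\le z_1$ be the value of the linear relaxation of the cut formulation, and let $c=\lfloor 3t/2\rfloor$. Then $z^*\le 2c(c+1)z$.*

*Proof* The section cut and linking inequalities imply $y(\delta(U))\ge1$ whenever $U$ splits some $T_k$. By Goemans and Williamson (1995), there is then a forest of weight at most $2z$ in which each $T_k$ is connected. Shortcut each component into a path on the same nodes. These paths have total weight at most $4z$.

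Now join any two nodes that are at most $c$ steps apart on a path. This multiplies the weight by at most $1+\dots+c$. By Chebikin (2003, Theorem 4.4), for $i\ge3$, the $\lfloor3i/2\rfloor$-th power of a connected graph has a cycle through any $i$ of its nodes in any prescribed order. So the resulting edge set is feasible. □

## 3 Encoding set families with few terminals

In this section, graphs have $N$ distinguished edges $e_1,\dots,e_N$, called *priced*. For $X\subseteq[N]$, the subscript $X$ means that the edges $e_j$ with $j\notin X$ are deleted.

**Theorem 1** *Let $\mathcal F_1,\dots,\mathcal F_q$ be nonempty families of subsets of $[N]$, where $N\ge2$, and let $M=\sum_k|\mathcal F_k|$. In time polynomial in $MN$, one can construct a graph $G$ and terminal sequences $T_1,\dots,T_q$ of length $O(\log(MN))$ such that, for all $k$ and $X\subseteq[N]$,*
$$G_X\text{ contains a tour of }k\iff X\text{ contains a member of }\mathcal F_k .$$
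*Within the same time, one finds a tour of $k$ in $G_F$ for each $F\in\mathcal F_k$. Moreover, $G$ becomes planar after deleting $O(\log(MN))$ nodes.*

The proof combines two objects. A *frame* forces a few paths to enter a disc very many times. A *switched network*, drawn in this disc, determines where there is room for them.

### 3.1 Frames

A *frame* is a finite set of points on a circle, called *ports*, partitioned into pairs. Each pair is declared to be either a *link* or a *terminal pair*. A *solution* is a non-crossing partial matching of the ports whose edges, called *chords*, together with the links, contain a path joining each terminal pair. These paths are automatically disjoint.

A *rainbow of size $W$* consists of consecutive ports $u_W,\dots,u_1,v_1,\dots,v_W$ and the chords $u_iv_i$.

**Proposition 3** *For all $\rho\ge2$ and $j\ge0$, there is a frame with $2j+1+\rho$ terminal pairs and pairwise non-crossing links whose only solution consists of $\rho$ rainbows of size $3\cdot2^j-1$, covering all the ports.*

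*Proof* See Appendix A.1. □

### 3.2 Switched networks

A *layered network* is a digraph drawn without crossings, whose nodes lie on vertical lines numbered $0,\dots,L$, called layers. Layers $0$ and $L$ consist of single nodes $\sigma$ and $\tau$. Each arc runs from one layer to the next, inside the strip between them, and every node lies on a $\sigma$–$\tau$ path. The arcs entering layer $i$ form *stage $i$*, and are ordered from bottom to top.

A *switched network with $d$ bits* is a layered network with the following data.

- There are $3d$ stages called *switches*, no two consecutive and none first or last. Each is split into a nonempty lower side and a nonempty upper side.
- Each bit of an *address* $b\in\{0,1\}^d$ controls three of the switches. At each of them, one value of the bit opens the lower side and closes the upper side, and the other value does the opposite. Arcs outside the switches are always open.
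- Each arc $a$ has an integer length $\ell(a)$, possibly negative. There are $N$ *marked* arcs $a_1,\dots,a_N$ outside the switches.

For $X\subseteq[N]$, let $\ell_X$ be obtained from $\ell$ by adding 1 on the arcs $a_j$ with $j\in X$. A $\sigma$–$\tau$ path is *$b$-open* if $b$ opens all its arcs.

**Proposition 4** *Let $d\ge1$, and let a set $F_b\subseteq[N]$ be given for each $b\in\{0,1\}^d$. In time polynomial in $2^dN$, one can construct a switched network, with lengths polynomially bounded in $2^dN$, such that for all $b$ and $X$,*
$$\ell_X(\Gamma)\ge0\ \text{ for every $b$-open path }\Gamma\iff F_b\subseteq X.$$

*Proof* See Appendix A.2. □

### 3.3 From networks to linkages

Take the network of Proposition 4, and number its $m=3d$ switches from left to right. Put $\Omega=N+\sum_a|\ell(a)|$. Take the frame of Proposition 3 with $\rho=2m$ and the smallest rainbow size $W\ge3\Omega(L+1)$. Set
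$$\Lambda=2W+1,\qquad \gamma_h=h\Lambda-W\quad(h\in[m]).$$
The integers $1,\dots,m\Lambda$ are called *levels*. Those within distance $W$ of $\gamma_h$ *belong* to switch $h$, and those within distance $2\Omega$ of $\gamma_h$ are *central*.

Choose numbers $\frac12=\mu_0<\dots<\mu_L=m\Lambda+\frac12$ in $\mathbb Z+\frac12$ such that $\lambda_i:=\mu_i-\mu_{i-1}\ge3\Omega$, and
$$\mu_{i-1}=\gamma_h-3\Omega-\tfrac12,\qquad \mu_i=\gamma_h+3\Omega+\tfrac12\qquad\text{if stage $i$ is switch $h$.}\tag{1}$$
This is possible, since each interval left free by (1) has length at least $W-3\Omega\ge3\Omega L$. We construct a graph $G'$ in four steps.

**(a) Cells.** In each switch, add a *middle arc*, parallel to the top arc of the lower side and drawn just above it. It is neither open nor closed. Place the drawing in a closed disc, with only $\sigma$ and $\tau$ on the boundary circle. The drawing cuts the disc into *cells*. The top and bottom cells are each bounded by a $\sigma$–$\tau$ path and a half circle. Every other cell is bounded by two directed paths with the same ends, one above it and one below it.

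**(b) Gates, ports and doors.** On each original arc $a$ of stage $i$, place $\lambda_i+\ell(a)$ interior points, called *gates*. Place one extra gate on each marked arc. On the middle arc of switch $h$, place $2m\Lambda+1$ gates, and call the median one $o_h$.

Place the ports of the frame on the circle, with $m$ rainbows on each half circle. The $h$-th rainbows from the left are the upper and lower rainbows of switch $h$. Between the two innermost ports of each rainbow, place one more point, its *door*.

**(c) The plane graph $H$.** View each cell as a round disc. Join every two gates, ports or doors on its boundary by a straight segment, and turn the crossings into nodes. Subdivide all edges to obtain a simple graph. Finally, split the extra gate of $a_j$ into two nodes, one in each adjacent cell, joined by the priced edge $e_j$ across $a_j$.

Every non-crossing matching of gates, ports and doors on the boundary of a cell is realized by disjoint paths in that cell. Also, $H_X$ meets the network only at gates. Hence, for every $\sigma$–$\tau$ path $\Gamma$ without middle arcs,
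$$|H_X\cap\Gamma|=\sum_{i}\lambda_i+\ell_X(\Gamma)=m\Lambda+\ell_X(\Gamma).\tag{2}$$

**(d) Outer edges.** Add the links of the frame as edges. For each switch $h$, add a node $o'_h$ adjacent to its two doors. For each bit $s$, with switches $h,h',h''$, add two nodes $c_s,c'_s$ and two paths of four edges between them, one for each value of the bit. The path for a value runs from $c_s$ to $c'_s$ through the doors of $h,h',h''$, in this order, on the sides *closed* by that value.

The terminal pairs of $G'$ are those of the frame, the pairs $(o'_h,o_h)$, and the pairs $(c_s,c'_s)$. We call the corresponding paths *frame paths*, *fingers* and *selectors*. The graph has size polynomial in $2^dN$, and there are $O(d+\log W)=O(d+\log N)$ pairs. A linkage *has address $b$* if, for each $s$, its selector is the four-edge path for the value $b_s$.

**Proposition 5** *Every linkage of $G'$ has an address. The graph $G'_X$ has a linkage with address $b$ if and only if $F_b\subseteq X$.*

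*Proof* **Necessity.** Consider a linkage in $G'_X$, and let $h,h',h''$ be the switches of a bit $s$.

The only neighbours of $c_s$ and of $o'_h$ are the two doors of $h$. These doors therefore lie on a selector and a finger. The same holds for the doors of $h''$. So every outer edge other than a link has an end on a selector or a finger, and the frame paths use only links and edges of $H$.

Cut the frame paths at the links. This gives disjoint paths of $H$ between ports. By (F), their ends form a non-crossing matching, which is a solution of the frame. By Proposition 3, each rainbow is realized by $W$ disjoint paths of $H_X$, which we call *strands*. In particular, all ports lie on frame paths.

By (F), a path of $H$ between two doors meets a strand. Hence no selector uses an edge of $H$, and each selector is one of its two four-edge paths. This defines the address $b$. Each finger must then start through the door on the open side of its switch. All doors are now occupied, so the finger continues inside $H_X$ to $o_h$.

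Let $\Gamma$ be a $b$-open path, and fix a switch $h$. Since $\Gamma$ uses the open side of $h$, it separates $o_h$ from the door on that side. So the finger of $h$ meets $\Gamma$, at a point $g$ say.

Consider the curve that follows the finger from the door to $g$, and then follows $\Gamma$ to $\sigma$. By (F), each of the $W$ strands around this door meets the curve. It does so on $\Gamma$, strictly before $g$, because it avoids the finger. Replacing $\sigma$ by $\tau$, we see that each of these strands also meets $\Gamma$ strictly after $g$.

Thus each switch accounts for $2W+1=\Lambda$ points of $H_X\cap\Gamma$, and distinct switches account for distinct points. By (2), $\ell_X(\Gamma)\ge0$. Proposition 4 now gives $F_b\subseteq X$.

**Sufficiency.** Suppose that $F_b\subseteq X$, so that all $b$-open paths have nonnegative length.

Take the open arcs with lengths $\ell_X$. Add an arc $\sigma\tau$ of length $0$, and an arc of length $\Omega$ from $\sigma$ to every node other than $\sigma$ and $\tau$. Let $\pi$ be the distance from $\sigma$ in this acyclic digraph. Every path of the original network has length between $-\Omega$ and $\Omega$. It follows that
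$$\pi(\sigma)=\pi(\tau)=0,\qquad|\pi|\le\Omega,\qquad\pi(v)-\pi(u)\le\ell_X(uv)\ \text{ for every open arc }uv.$$
For $v$ in layer $i$, put $f(v)=\mu_i+\pi(v)$. Then $f$ increases strictly along arcs. By (1), a central level of switch $h$ lies between $f(u)$ and $f(v)$ exactly when the arc $uv$ is in that switch.

Let each arc $uv$ *carry* the levels between $f(u)$ and $f(v)$, except that closed arcs carry no central level. An open arc $a$ of stage $i$ carries at most $\lambda_i+\ell_X(a)$ levels. A closed arc carries at most $\lambda_i+2\Omega-(4\Omega+1)<\lambda_i+\ell(a)$ levels. We can therefore assign the levels carried by each arc to distinct gates available in $H_X$, in increasing order along the arc. On the middle arc of $h$, we do this so that $\gamma_h$ is assigned to $o_h$.

We now choose a matching in each cell.

- *Cells other than the top and bottom ones.* Match the gates of equal level on the two bounding paths. Unmatched levels remain only in the cell between a middle arc and the closed side of its switch $h$. They are the central levels on the middle arc. Match $\gamma_h-i$ with $\gamma_h+i$ for $1\le i\le2\Omega$, and leave $o_h$ unmatched.
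- *The top cell.* If the upper side of $h$ is open, match the $2W$ ports and the door of its upper rainbow, from left to right, with the gates of the $\Lambda$ levels belonging to $h$. If it is closed, match these ports with each other as in the rainbow, and match the gates of levels $\gamma_h-i$ and $\gamma_h+i$ for $2\Omega<i\le W$.
- *The bottom cell.* Proceed symmetrically.

All these matchings are non-crossing, so they give disjoint paths in $H_X$.

Follow the paths starting on the open side of switch $h$. The door is joined to $o_h$ along level $\gamma_h$. The $i$-th port to the left of the door follows level $\gamma_h-i$. This path turns just beyond the middle arc if $i\le2\Omega$, and in the opposite boundary cell otherwise. It returns along level $\gamma_h+i$ to the $i$-th port to the right of the door.

Thus all rainbows are realized, and with the links they give the frame paths. The edges at the nodes $o'_h$ complete the fingers. The doors on the closed sides remain free for the selectors. □

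### 3.4 Proof of Theorem 1

Write an address as $b=(b',b'')$. The prefix $b'$ has $\lceil\log_2q\rceil$ bits, and each salesman receives a different prefix. The suffix $b''$ has $\lceil\log_2(M+1)\rceil$ bits. Define the sets $F_b$ so that those with the prefix of $k$ are exactly the members of $\mathcal F_k$, with repetitions. For unused prefixes put $F_b=[N]$. Then $2^d=O(M^2)$.

Construct $G'$, and list its terminal pairs as $(s_1,s'_1),\dots,(s_\kappa,s'_\kappa)$. Obtain $G$ by adding the edges $s'_is_{i+1}$, with indices taken cyclically, if they are absent. No linkage can use such an edge. Hence the cycles through $s_1,s'_1,\dots,s_\kappa,s'_\kappa$ in this order contain linkages of $G'$, and every linkage extends to such a cycle.

Let $T_k$ be this sequence, with one further terminal for each prefix bit $s$. This terminal is inserted between $c_s$ and $c'_s$. It is the first door of the four-edge path for the value of bit $s$ in the prefix of $k$.

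Then $G_X$ has a tour of $k$ exactly when $G'_X$ has a linkage whose address begins with the prefix of $k$. By Proposition 5, this holds exactly when $X$ contains a member of $\mathcal F_k$. The sufficiency proof constructs the required tours in polynomial time.

Finally, the links can be drawn outside the disc without crossings. Deleting all terminals and doors therefore leaves a planar graph. □

## 4 Integrality gap and approximability

In this section, the priced edges have weight 1 and all other edges have weight 0.

### 4.1 The gap

**Theorem 2** *Let $q\ge2$ and $0<\varepsilon\le1/2$. There is an instance with $q$ salesmen, 0/1 weights, $t=O(\log(q/\varepsilon))$ and $n=(q/\varepsilon)^{O(1)}$ such that $z^*>0$ and*
$$z^*\ge(1-\varepsilon)\,\frac qr\,z_r\qquad\text{for all }r=1,\dots,q.$$

*Proof* Choose a prime $p$ with $q/\varepsilon\le p\le2\lceil q/\varepsilon\rceil$. Identify $[N]$ with the affine plane $\mathbb F_p^2$. Let $\mathcal F_k$ consist of the $p$ lines of slope $k$, and apply Theorem 1.

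The priced edges of any solution include a line of each of the $q$ slopes. Two such lines share exactly one point. Hence
$$z^*\ge qp-\binom q2\ge(1-\varepsilon)qp.$$

For each line $F\in\mathcal F_k$, fix a tour of $k$ in $G_F$. Let $\bar x^k$ be the average of the incidence vectors of these $p$ tours. Put $\bar y_e=r/p$ on the priced edges and $\bar y_e=1$ elsewhere.

Let $|R|\le r$. Let each salesman of $R$ choose one of its $p$ tours uniformly at random, and install these tours and all edges of weight 0. This gives a random point of $P_R$. Its expected $x^k$ is $\bar x^k$. Each point of the plane lies on exactly one line of each slope, so its expected $y$ is at most $\bar y$. Therefore $((\bar x^k)_{k\in R},\bar y)\in P_R$, and
$$z_r\le w\bar y=rp.$$
The two bounds give the result. □

Together with Proposition 1, this shows that the supremum of $z^*/z_r$ over instances with $q$ salesmen is exactly $q/r$ whenever $r$ divides $q$. Taking $r=1$ and $\varepsilon=1/2$, we obtain the following.

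**Corollary 1** *For every sufficiently large $t$, there is an instance with at most $t$ terminals per salesman on which $z^*/z_1$ is at least $2^{\Omega(t)}$, and also at least $n^{\Omega(1)}$.*

**Remark 1** Mahjoub et al. (2025) work with complete graphs. Adding the missing edges with weight $N+1$ does not change $z^*$ and cannot increase $z_r$. So the same gaps occur in their setting.

### 4.2 Hardness of approximation

For unrestricted $t$, the problem is NP-hard even with one salesman (Borne et al. 2011). The next result isolates the difficulty of coordinating several salesmen.

**Theorem 3** *For every fixed $\delta>0$, it is NP-hard to approximate the MSTSPOC within $2^{\log^{1-\delta}n}$ on instances with 0/1 weights and $t=O(\log n)$. This holds even if the input includes, for each salesman, a list of tours containing a cheapest one for every nonnegative reweighting of the edges of weight 1.*

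*Proof* Given families $\mathcal F_1,\dots,\mathcal F_q$, consider the problem of finding a smallest set $X$ containing a member of each. This is Minimum Monotone Satisfying Assignment of depth three, which is equivalent to Red-Blue Set Cover. For every fixed $\delta'>0$, it is NP-hard to approximate within $2^{\log^{1-\delta'}S}$, where $S$ is the input size (Dinur and Safra 2004).

Apply Theorem 1, adding isolated nodes if necessary so that $n\ge MN$. The reduction preserves the values of solutions, and $n=S^{O(1)}$. Taking $\delta'=\delta/2$ gives the stated factor.

Let the list of salesman $k$ consist of the tours supplied by Theorem 1. Every tour of $k$ contains all the priced edges of some listed tour, so the list has the required property. □

## 5 Conclusion

For general nonnegative weights, complete knowledge of the single-salesman polytopes does not improve the trivial worst-case factor $q$, even with logarithmically many terminals per salesman. Relaxations based on subsets of salesmen need subsets of size $\Omega(q)$ to guarantee a constant gap. Our instances are large and non-metric, so they do not contradict the good computational results reported for the problem.

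Several questions are not settled here. We do not know whether $z^*/z_1$ is bounded by a function of $t$ alone, and we do not claim that the number of terminals in Theorem 1 is the least possible. It would also be interesting to obtain that theorem for planar graphs, and to determine the exact order of the gap for metric weights.

## A Appendix: Frames and switched networks

### A.1 Proof of Proposition 3

Say that a frame *forces* a matching if this matching covers all ports and is its only solution.

**Claim** *If a frame forces one rainbow of size $W$, then for every $\rho\ge2$ there is a frame, with $\rho$ more terminal pairs, that forces $\rho$ rainbows of size $W+1$. If the old links are non-crossing, so are the new frame's links.*

A single terminal pair forces one rainbow of size 1. Two rainbows of size $W+1$ covering the circle form one rainbow of size $2W+2$, after a cyclic shift. So $j$ applications of the claim with $\rho=2$ force one rainbow of size $3\cdot2^j-2$, using $2j+1$ pairs. One more application proves the proposition.

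*Proof of the Claim.* The new ports form $\rho$ consecutive blocks, where block $h$ is
$$u^h_{W+1},\dots,u^h_1,\ v^h_1,\dots,v^h_{W+1}.$$
Identify the old ports $u_i$ and $v_i$ with $u^1_i$ and $v^\rho_i$, and keep the old links and terminal pairs. Add the terminal pairs $(u^h_{W+1},v^h_{W+1})$ for all $h$. Add the links $v^h_iu^{h+1}_i$ for $h<\rho$ and $i\le W$. These links cross neither each other nor the old links. The $\rho$ rainbows form a solution, since together with the new links they join $u^1_i$ to $v^\rho_i$.

Consider any solution. Place the ports in order on a horizontal line inside a large rectangle. Draw the chords as semicircles below the line, and the new links as semicircles above it. Also draw *auxiliary* semicircles from $v^h_{W+1}$ to $u^{h+1}_{W+1}$ above the line. Join each old port to the top of the rectangle by a vertical segment. No two of these curves cross.

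Cut the paths of the old terminal pairs at the old links. This gives disjoint curves between old ports. By (F), applied with the vertical segments, their ends form a non-crossing matching. This matching solves the old frame. Hence the curves are $C_1,\dots,C_W$, where $C_i$ joins $u^1_i$ to $v^\rho_i$.

All old ports are now used, so the paths of the new pairs avoid the old links. Together with the auxiliary semicircles, these paths form a curve $Y$ that starts at $u^1_{W+1}$ and avoids every $C_i$.

Fix $h<\rho$. Descend vertically from the top of the rectangle to $u^1_{W+1}$, follow $Y$ to the summit of the $h$-th auxiliary semicircle, and return vertically to the top. By (F), this curve meets $C_i$ extended by its two vertical segments. It can do so only on one of the $W$ links between blocks $h$ and $h+1$. Hence each $C_i$ uses exactly one of these links, and all of them are used.

The paths of the new pairs therefore use no link, and are the chords $u^h_{W+1}v^h_{W+1}$. These chords confine every other chord to one block. Each $C_i$ passes from one block to the next exactly once. In block $h$, it therefore uses one chord, from a $u$-port to a $v$-port. These $W$ chords do not cross, so they are the chords $u^h_iv^h_i$, $i\le W$. □

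### A.2 Proof of Proposition 4

We express the test $F_b\subseteq X$ as a minimization over a chain of integer variables, and then realize the chain as a network.

**Step 1: a quadratic form that records the address.** Put $\nu=2d$. Define the $\nu\times\nu$ matrix $B$ by $(B\xi)_i=\xi_{i+1}-\xi_i$, with $\xi_{\nu+1}=0$. Then $(B^\top\eta)_i=\eta_{i-1}-\eta_i$, with $\eta_0=0$. Let
$$A=20I+B^\top B,\qquad\Delta=\det A.$$
The matrix $A$ is positive definite and tridiagonal, with diagonal $21,22,\dots,22$ and neighbouring entries $-1$. Thus $\Delta$ is an integer and $1\le\Delta\le22^\nu$.

For an address $b$, define $\theta=\theta^b$ by $\theta_{2s-1}=0$ and $\theta_{2s}=\Delta b_s$. Then
$$(B\theta)_{2s-1}=\Delta b_s,\qquad(B\theta)_{2s}=-\Delta b_s.$$
Consider
$$Q_b(\xi,\eta)=20\|B\xi-\eta\|^2+\|20(\xi-\theta)+B^\top\eta\|^2.\tag{3}$$
On expanding, the products between $\xi$ and $\eta$ cancel:
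$$Q_b=\Big(400\|\xi-\theta\|^2+20\|B\xi\|^2\Big)+\Big(20\|\eta\|^2+\|B^\top\eta\|^2-40\,\eta^\top B\theta\Big).\tag{4}$$
The two parts of (4) correspond to a convex quadratic program and its dual. Each has a minimum that depends on $b$, but the two minima sum to zero.

By (3), $Q_b$ vanishes only at $\xi^b=20A^{-1}\theta$, $\eta^b=B\xi^b$. This point is integral, because $\Delta$ divides $\theta$.

Consider the equation $A\xi^b=20\theta$ at a coordinate where $|\xi^b_i|$ is largest. Diagonal dominance gives $\|\xi^b\|_\infty\le\Delta$. Since $20(\xi^b-\theta)=-B^\top B\xi^b$, we obtain
$$\|\xi^b-\theta\|_\infty\le\Delta/5,\qquad\|\eta^b-B\theta\|_\infty\le2\Delta/5.\tag{5}$$

The last coordinate $\xi^b_\nu$ determines $b$. To see this, suppose that $b\ne b'$ and that $\zeta=\xi^b-\xi^{b'}$ has $\zeta_\nu=0$. Let $i\ge2$ be the last index at which $\theta^b$ and $\theta^{b'}$ differ. Rows $\nu,\dots,i+1$ of $A\zeta=20(\theta^b-\theta^{b'})$ successively give $\zeta_{\nu-1}=\dots=\zeta_i=0$. Row $i$ then gives $|\zeta_{i-1}|=20\Delta$, contradicting $\|\zeta\|_\infty\le2\Delta$.

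We may thus define $F(x)=F_b$ if $x=\xi^b_\nu$, and $F(x)=\emptyset$ for all other integers $x$.

**Step 2: the test.** Let the coordinates of $\xi$ and $\eta$ range over the integers in $[-2\Delta,2\Delta]$, and let $j\in[N]$. Define
$$\Phi=(2N+1)Q_b(\xi,\eta)-2j(\xi_\nu+\eta_\nu)-[j\in F(\xi_\nu)]+[j\in X].$$
At $(\xi^b,\eta^b)$ we have $\eta_\nu=-\xi_\nu$, and so
$$\Phi=[j\in X]-[j\in F_b].\tag{6}$$
At any other integer point $(\xi,\eta)$, we have $Q_b\ge1$. Also $Q_b\ge20(\xi_\nu+\eta_\nu)^2\ge|\xi_\nu+\eta_\nu|$ by (3). At such a point,
$$\Phi\ge(2N+1)Q_b-2NQ_b-1\ge0.\tag{7}$$

Call $(\xi,j,\eta)$ *$b$-admissible* if, for every $s$,
$$[\xi_{2s}>\Delta/2]=[\eta_{2s-1}>\Delta/2]=[\eta_{2s}<-\Delta/2]=b_s.\tag{8}$$
By (5), the point $(\xi^b,j,\eta^b)$ is $b$-admissible for every $j$. By (6) and (7), $\Phi$ is nonnegative on all $b$-admissible points if and only if $F_b\subseteq X$.

Order the variables as $\xi_1,\dots,\xi_\nu,j,\eta_\nu,\dots,\eta_1$. By (4), $\Phi$ is a sum of terms in one variable and terms in two consecutive variables. The address appears only in the one-variable terms for $\xi_{2s}$, $\eta_{2s-1}$ and $\eta_{2s}$. On admissible points, (8) lets us read $b_s$ from the variable itself. Hence all terms can be chosen independently of $b$.

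Each two-variable term $g$ satisfies the Monge inequality
$$g(\alpha+1,\beta+1)-g(\alpha+1,\beta)\le g(\alpha,\beta+1)-g(\alpha,\beta).\tag{9}$$
Indeed, these terms are positive multiples of $(\alpha-\beta)^2$, the term $-2j\eta_\nu$, and the term $-2j\xi_\nu-[j\in F(\xi_\nu)]$. In the last one, the product contributes $-2$ to the mixed difference, and the indicator contributes at most $2$.

**Step 3: the network.** Let $g$ satisfy (9) on $[I]\times[J]$, after shifting the ranges of its variables. Place a node $(\alpha,\beta)$ at the point $(\beta-\alpha,\alpha+\beta)$ of the plane. Add the following arcs.

- An arc from $(\alpha,\beta)$ to $(\alpha,\beta+1)$, of length $g(\alpha,\beta+1)-g(\alpha,\beta)$.
- An arc from $(\alpha,\beta)$ to $(\alpha-1,\beta)$, of length 0.
- A horizontal path of length $g(\alpha,1)$ from an *input* at the point $(-I,\alpha+1)$ to the node $(\alpha,1)$.
- A horizontal path of length 0 from the node $(1,\beta)$ to an *output* at the point $(J,\beta+1)$.

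The horizontal paths have a node at every integer abscissa. The drawing is layered and has no crossings. By (9), decreasing $\alpha$ cannot make an arc of the first kind shorter. A shortest path from input $\alpha$ to output $\beta$ therefore uses its arcs of the first kind before those of the second kind, and has length $g(\alpha,\beta)$.

For each variable, create a stage of disjoint horizontal arcs, one for each value, in increasing order from bottom to top. The length of an arc is the value of the one-variable term. The arcs for the variable $j$ have length 0 and are the marked arcs, which accounts for $[j\in X]$.

Connect consecutive variable stages by the grids just described. Join $\sigma$ to the first variable stage, and the last one to $\tau$, by arcs of length 0. Declare the stages of $\xi_{2s}$, $\eta_{2s-1}$ and $\eta_{2s}$ to be the three switches of bit $s$, split and opened according to (8).

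A $b$-open path selects a $b$-admissible point. The least $\ell_X$-length of a path selecting a given such point is the value of $\Phi$ there. The equivalence follows from Step 2. The number of arcs, their lengths and the construction time are polynomial in $\Delta$ and $N$, and hence in $2^dN$. □
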